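# How far from the tasks must data be collected? Smallest training sets for multi-task control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smallest training set with which several learning-based controllers satisfy a chance constraint is usually sought in a compact region around the tasks. We ask what this restriction costs. For Gaussian process feedback linearization with tracking constraints, we determine the exact asymptotic size and the limiting distribution of the smallest set as the required probability approaches, up to a margin $\varepsilon$, that of a perfect model. Within a family of stationary kernels, the restriction is asymptotically free if and only if the kernel is not analytic. For the squared exponential kernel in dimension $d$, the optimal size has order $\varepsilon^{-1}(\log\varepsilon^{-1})^{d/2}$, whereas every fixed box requires order $\varepsilon^{-1}(\log\varepsilon^{-1}/\log\log\varepsilon^{-1})^{d}$. This unbounded gain is due to a vanishing fraction of the measurements, taken at states that no successful trajectory visits. We determine how distant and how numerous these measurements must be.

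## I. Introduction

When one plant has to perform several tasks, a single data set can train all of its controllers. Capone, Lederer, Umlauft and Hirche [1] formulated the problem of finding the smallest such set under a Gaussian process (GP) prior with an analytic kernel, and proposed a sampling-based approximation. They assume that the optimal locations lie in a known compact set, and choose this set as the region containing the control objectives. It is natural to ask whether the smallest data set does stay near the tasks.

Work on data selection for control does not settle this. The density conditions of [2] are sufficient for a tracking bound, and [3] optimizes experiments numerically. Least costly identification [4] and task-optimal exploration [5], [6] reduce control performance to a weighted estimation error. We use the same principle, but their results concern finitely many parameters.

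In regression, [7] and [8] observe numerically that Gaussian kernels favor some points away from the prediction target, and [8] bounds the posterior variance from above by an information gain. Analytic kernels are known to behave non-locally [9], [10]. The two logarithmic orders in the abstract also have classical counterparts: Widom's eigenvalue asymptotics on an interval [11], and minimax estimation of analytic functions on the line or on an interval [12], [13]. There, the region of observation is prescribed. Here, the target is a fixed compact set, the locations are free, and every distant measurement is charged to the same budget as the others.

Our main contribution is the asymptotic solution of this problem for the controllers and tracking constraints used in the example of [1]. We obtain exact constants with and without confinement, a necessary and sufficient condition on the search radius, and the exact benefit of a limited number of distant measurements. The lower bounds hold for all designs. To our knowledge, these results are new even for the underlying regression problem.

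Sec. II states the problem and Sec. III the prior. Section IV constructs the data sets and proves the main result, Theorem 1. Sec. V works out an example, and Sec. VI concludes.

## II. Problem Statement

We consider the system¹

$$x_{t+1}=f(x_t)+g(x_t)+u_t+w_t,\qquad x_t,u_t\in\mathbb R^d,$$

where $f$ is known, $g$ is unknown, and $w_t\sim\mathcal N(0,s^2I_d)$ with $s>0$. A *design* $Z=(z_1,\dots,z_N)$ yields the measurements $g(z_i)+w^{(i)}$, with noise of the same law. Let $\mu_Z$ be the resulting posterior mean of $g$. Task $j\in\{1,\dots,L\}$ has a reference $r^j_t$ and uses the control law

$$u^j_t=-f(x^j_t)-\mu_Z(x^j_t)+r^j_{t+1}.$$

It has to satisfy

$$x^j_t-r^j_t\in B^j_t,\qquad t=1,\dots,H.\tag{1}$$

> ¹ $|\cdot|$ denotes the Euclidean norm or the cardinality, and $v_d$ is the volume of the unit ball. We write $Q_R=[-R,R]^d$, and $a\sim b$ for $a/b\to1$. The positive constant $c$ may change between lines and never depends on $N$ or $Z$.

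**Assumption 1.** Each $B^j_t$ is compact, convex, symmetric about the origin, and has non-empty interior.

This covers time-varying bounds on the tracking error in any norm.

**Assumption 2.** Each initial state $x^j_0$ has a bounded density $\pi^j_0$ with compact support. The initial states, all noise variables, and $g$ are mutually independent.

The tasks remain dependent, because they share the plant and the data.

Let $C(Z)$ be the probability that (1) holds for all $j$, taken over $g$, the noise and the initial states. With a perfect model, this probability is

$$C_\infty=\prod_{j,t}p^j_t,\qquad p^j_t=\mathrm P(w\in B^j_t),\quad w\sim\mathcal N(0,s^2I_d).$$

Lemma 1 below shows that $C(Z)<C_\infty$ for every design. We therefore write the required probability as $1-\delta=C_\infty-\varepsilon$ with $\varepsilon>0$. The problem of [1] becomes

$$N^*(\varepsilon)=\min\{N:\ C(Z)>C_\infty-\varepsilon\ \text{ for some }Z\in(\mathbb R^d)^N\}.\tag{2}$$

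We write $N^*_R$ for the minimum over designs contained in $Q_R$. For $\alpha\in[0,1)$, we write $N^*_{R,\alpha}$ for the minimum over designs with fewer than $\varepsilon^{-\alpha}$ points outside $Q_R$. Thus $N^*_{R,0}=N^*_R$.

*Remark 1.* Repeated locations are allowed. Requiring distinct locations changes none of these minima, since $C$ is continuous in the locations and the inequality in (2) is strict.

## III. Probabilistic Model

**Assumption 3.** The entries $g_1,\dots,g_d$ are independent centered GPs with kernel

$$k(x,y)=\int e^{i\omega\cdot(x-y)}S(\omega)\,d\omega .$$

The function $S$ is even, continuous and positive, and $-\log S(\omega)\sim(\ell|\omega|)^\beta$ as $|\omega|\to\infty$, for some $\ell,\beta>0$.

Such a kernel is analytic exactly when $\beta\ge1$. The squared exponential kernel has $\beta=2$. The rational quadratic kernel $(1+|x-y|^2/\ell^2)^{-a}$ with $a>d/2$ has $\beta=1$.

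The model error $e=g-\mu_Z$ is a centered GP, and $e(x)$ has covariance $\sigma_Z^2(x)I_d$. Because the posterior mean is the best linear predictor [14],

$$\sigma_Z^2(x)=\min_{a\in\mathbb R^N}\Big\{\int|F_a|^2S\,d\omega+s^2|a|^2\Big\},\qquad F_a(\omega)=1-\sum_i a_ie^{i\omega\cdot(z_i-x)}.\tag{3}$$

We call the two terms the *bias* and the *noise* of the weights $a$. The bias equals $\mathrm E(g_1(x)-\sum_ia_ig_1(z_i))^2$.

For $u(y)=\int e^{i\omega\cdot y}\hat u(\omega)\,d\omega$, put $\|u\|_k^2=\int|\hat u|^2/S$. Applying the Cauchy–Schwarz inequality to $u(x)=\int e^{i\omega\cdot x}F_a\hat u\,d\omega+\sum_ia_iu(z_i)$ gives

$$|u(x)|^2\,\sigma_Z^{-2}(x)\le\|u\|_k^2+s^{-2}\sum_i|u(z_i)|^2.\tag{4}$$

For real $N>1$, we define a bandwidth, a number of modes per unit volume, and a radius by

$$\Omega_N=\frac{(\log N)^{1/\beta}}{\ell},\qquad m_N=v_d\Big(\frac{\Omega_N}{2\pi}\Big)^d,\qquad R_N=\frac{\log N}{\Omega_N}=\ell(\log N)^{1-1/\beta}.$$

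For $\beta>1$ and large $N$, we also need the polynomial degree

$$n_N=\frac{\log N}{2\log R_N}\sim\frac{\beta}{2(\beta-1)}\,\frac{\log N}{\log\log N}.$$

*Remark 2.* Choosing the $N$ locations sequentially does not improve (2). Given the data, $e$ has the same law as under the realized design $Z$, so the success probability is an average of values $C(Z)$.

## IV. Two-Scale Data Selection

For $t\ge1$, let $\pi^j_t$ be the density of $r^j_t+w$ conditioned on $w\in B^j_t$. Define

$$\kappa^j_t=\frac{ds^2-\mathrm E[\,|w|^2\mid w\in B^j_t\,]}{2s^4},\qquad \rho_j=C_\infty\sum_{t=1}^H\kappa^j_t\pi^j_{t-1},\qquad \rho=\sum_{j=1}^L\rho_j .$$

We will see that $\kappa^j_t>0$. The support $K$ of the measure $\rho\,dx$ is the compact region in which successful trajectories use the model. Fix $R_0$ such that $K$ lies in the interior of $Q_{R_0}$, and set

$$V(Z)=\int\rho\,\sigma_Z^2\,dx,\qquad I=\int\sqrt\rho\,dx,\qquad I_R=\int_K\sqrt{\rho\,\nu_R}\,dx .$$

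Here $R\ge R_0$, and $\nu_R(x)=\pi^{-d}\prod_i(R^2-x_i^2)^{-1/2}$ is the arcsine density on $Q_R$. For any weight $\nu>0$, the Cauchy–Schwarz inequality gives

$$V(Z)\int_K\sigma_Z^{-2}\nu\,dx\ \ge\ \Big(\int_K\sqrt{\rho\nu}\,dx\Big)^2.\tag{5}$$

Algorithm 1 places most measurements according to a density $h$ and spreads the rest thinly over a larger region.

> **Algorithm 1: Two-scale design**
>
> **Require:** $N$, $\eta\in(0,1/2)$, $\lambda\ge1$, and a continuous, compactly supported probability density $h$ that is positive on $K$.
>
> 1. Set $W=\lambda\Omega_N$.
> 2. Let $Y$ consist of the points of $W^{-1}\mathbb Z^d$ within distance $3R_N/(\eta\lambda)$ of $K$.
> 3. Take $N_z=\lceil(1-\eta)NW^{-d}h(z)+\eta N/(2|Y|)\rceil$ measurements at each $z\in Y$.
> 4. Take any remaining measurements anywhere in $K$.

The number $|Y|$ is bounded by a power of $\log N$, and $W^{-d}\sum_zh(z)\le1+o(1)$. Hence Step 3 uses at most $N$ measurements for large $N$.

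The best choice of $h$ follows the square-root rule familiar from kernel regression [15]:

$$\inf_h\int_K\rho/h\,dx=I^2.\tag{6}$$

The lower bound in (6) is Cauchy–Schwarz. To approach it, approximate $\sqrt\rho$ boundedly and almost everywhere by non-negative continuous functions with a common compact support, add a small bump that is positive on $K$, and normalize.

### A. Theoretical Analysis

We first reduce the chance constraint to $V$. This needs an argument, because the visited states depend on the model error.

**Lemma 1.** Every design of size $N$ satisfies $V(Z)\ge1/(c(N+1))$ and $C_\infty-C(Z)\ge V(Z)/c$. Along any sequence of designs with $V(Z)\to0$, we have $C_\infty-C(Z)\sim V(Z)$.

*Proof.* Taking $u=k(x,\cdot)$ in (4) gives $\sigma_Z^{-2}\le1/k(0,0)+N/s^2$, which proves the first claim.

Order the pairs $a=(j,t)$ lexicographically, and let $q_a(v)=\mathrm P(v+w\in B_a)$. This function is even and has bounded derivatives of every order. Marginals of log-concave functions are log-concave [16], so $q_a$ is log-concave and hence non-increasing along rays.

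Put $A_a=-\frac12\nabla^2q_a(0)$. For a unit vector $v$,

$$2s^4\,v^{\mathsf T}A_av=-\operatorname{Cov}\big((v\cdot w)^2,\ \mathrm P(w\in B_a\mid v\cdot w)\big)>0,$$

because the conditional probability is an even, log-concave, non-constant function of $v\cdot w$. Summing over an orthonormal basis gives $\operatorname{tr}A_a=p_a\kappa_a$. For all $v\in\mathbb R^d$ we thus have

$$|p_a-q_a(v)-v^{\mathsf T}A_av|\le c|v|^3,\qquad p_a-q_a(v)\ge\min\{|v|^2,1\}/c.\tag{7}$$

Write $e_a=e(x^j_{t-1})$, so that $x_a=r_a+e_a+w^j_{t-1}$. Let $E_a$ be the event that all constraints up to $a$ hold, with $E_0$ the sure event. Then $\mathrm P(E_a)=\mathrm E[1_{E_{a-1}}q_a(e_a)]$. Telescoping the quantities $\mathrm P(E_a)\prod_{b>a}p_b$ and writing out the Gaussian transition densities yields

$$C_\infty-C(Z)=\sum_a\frac{C_\infty}{p_a}\,\bar{\mathrm E}\big[\Lambda_a\,(p_a-q_a(e_a))\big],\tag{8}$$

$$\Lambda_a=\prod_{b<a}\exp\frac{2(x_b-r_b)\cdot e_b-|e_b|^2}{2s^2}.$$

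Under $\bar{\mathrm E}$, the states have densities $\pi^j_t$ and are independent of each other and of $e$.

Condition on these states. Each $e_a$ is then $\mathcal N(0,\sigma_a^2I_d)$, where $\sigma_a=\sigma_Z(x^j_{t-1})$. The vectors $x_b-r_b$ are bounded, so $\Lambda_a\le c$ and $|\Lambda_a-1|\le c\sum_{b<a}|e_b|$. By (7) and Hölder's inequality, the conditional expectation in (8) differs from $p_a\kappa_a\sigma_a^2$ by at most $c\,\sigma_a^2\max_K\sigma_Z$. Hence

$$|C_\infty-C(Z)-V(Z)|\le c\,V(Z)\max_K\sigma_Z .$$

Now $\sigma_Z(x)$ is the $L^2$ distance from $g_1(x)$ to the span of the data. It is therefore Lipschitz in $x$, uniformly in $Z$. Balls of any fixed radius centered in $K$ have $\rho$-mass bounded below. Thus $V(Z)\to0$ forces $\max_K\sigma_Z\to0$, which proves the last claim.

For the second claim, keep the conditioning and let $\mathcal E=\{\max_b|e_b|\le M\}$. Since $\sigma_Z^2\le k(0,0)$, we can fix $M$ independently of $Z$ and of the states so that

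$$\mathrm E[|e_a|^21_{\mathcal E^c}]\le c\,\sigma_a^2\,\mathrm P(\mathcal E^c)^{1/2}\le d\sigma_a^2/2 .$$

The integrand in (8) is non-negative, and on $\mathcal E$ it is at least $|e_a|^2/c$. Its conditional expectation is therefore at least $\sigma_a^2/c$. ∎

In the next five lemmas, $N\to\infty$ with the other parameters fixed, and all estimates are uniform in the evaluation point $x$. We analyze Algorithm 1 by means of a sampling series with a Gaussian window, a device from sampling theory [17].

Let $\chi:\mathbb R^d\to[0,1]$ be smooth and even, equal to $1$ for $|\omega|\le1+2\eta$ and to $0$ for $|\omega|\ge1+3\eta$. Define

$$\phi(y)=(2\pi)^{-d}\!\int\chi(\omega)e^{-i\omega\cdot y}d\omega,\qquad \psi(y)=\phi(Wy)e^{-\tau^2|y|^2/2},\qquad \tau=\frac{\eta W}{2\sqrt{\log N}}.$$

**Lemma 2.** There is $\gamma>0$ such that, for large $N$ and $x\in K$,

$$\mathrm E\Big(g_1(x)-\sum_{z\in Y}\psi(z-x)g_1(z)\Big)^2\le N^{-1-\gamma}.\tag{9}$$

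This remains true if $K$ is replaced by any compact set, both here and in Step 2. Moreover, the output of Algorithm 1 satisfies

$$V(Z)\le(1+o(1))\,\frac{\lambda^d(1+3\eta)^d}{1-\eta}\,\frac{s^2m_N}{N}\int_K\frac\rho h\,dx.\tag{10}$$

*Proof.* Let $\zeta\sim\mathcal N(0,I_d)$. Poisson summation gives

$$\sum_{z\in W^{-1}\mathbb Z^d}\psi(z-x)e^{i\omega\cdot(z-x)}=\sum_{p\in\mathbb Z^d}e^{2\pi iWp\cdot x}\,\mathrm E\,\chi\Big(\frac{\omega+\tau\zeta}{W}+2\pi p\Big).$$

Since $\mathrm Ee^{|\zeta|^2/4}=2^{d/2}$, we have $\mathrm P(\tau|\zeta|\ge t\eta W)\le2^{d/2}N^{-t^2}$. For $|\omega|\le(1+\eta)W$, the term $p=0$ is therefore $1+O(1/N)$. Every other term is $O(N^{-|p|^2})$, because $2\pi|p|-2-4\eta\ge\eta|p|$.

The function $\phi$ decays rapidly, so $\sum_z|\phi(W(z-x))|\le c$. For $z\notin Y$, the Gaussian factor in $\psi(z-x)$ is at most $N^{-9/8}$. Thus the weights in (9) satisfy $|F_a|\le c/N$ for $|\omega|\le(1+\eta)W$, and $|F_a|\le c$ everywhere. By Assumption 3, their bias is at most $cN^{-2}+N^{-(1+\eta)^\beta+o(1)}$. This proves (9).

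Apply these weights to the averages of the measurements at each $z\in Y$. The noise is $s^2\sum_z\psi(z-x)^2/N_z$. The sum of $\psi(z-x)^2$ over $|z-x|>W^{-1/2}$ is smaller than every negative power of $W$, and $N_z\ge\eta N/(2|Y|)$. These terms therefore contribute $o(1/N)$.

For the remaining terms, $N_z\ge(1-o(1))(1-\eta)NW^{-d}h(x)$. The spectrum of $\phi^2$ lies in a ball of radius $2+6\eta<2\pi$, so Poisson summation gives

$$\sum_z\phi(W(z-x))^2=\int\phi^2\le v_d\Big(\frac{1+3\eta}{2\pi}\Big)^d.$$

Inserting these estimates in (3) and integrating against $\rho$ proves (10). ∎

For the lower bounds we use the function $D_W(y)=(2\pi)^{-d}\int_{|\omega|\le W}e^{i\omega\cdot y}d\omega$. If $W=\theta\Omega_N$, then $D_W(0)=\int D_W^2=\theta^dm_N$.

**Lemma 3.** Any designs $Z_N$ of size $N$ satisfy

$$V(Z_N)\ge(1-o(1))\,s^2I^2m_N/N .$$

If $V(Z_N)\sim s^2I^2m_N/N$, then their empirical distributions $\xi_N$ converge weakly to the distribution with density $h_*=\sqrt\rho/I$.

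*Proof.* Fix $\theta\in(0,1)$ and $W=\theta\Omega_N$. The function $u=D_W(\cdot-x)$ has $\|u\|_k^2\le N^{\theta^\beta+o(1)}$. By (4),

$$h_N(x):=\frac{s^2m_N}{N\sigma_{Z_N}^2(x)}\le o(1)+\frac1{\theta^{2d}m_N}\int D_W(z-x)^2\,\xi_N(dz).$$

Let $U$ be open and let $A\subset K\cap U$ be compact. The integral of $D_W(z-x)^2$ over $x\in A$ is at most $\theta^dm_N$, and it is $o(m_N)$ uniformly for $z\notin U$. Integrating and letting $\theta\uparrow1$ gives

$$\int_Ah_N\le\xi_N(U)+o(1).\tag{11}$$

In particular $\int_Kh_N\le1+o(1)$, and (5) with $\nu=1$ proves the lower bound.

In the case of asymptotic equality,

$$\int_K\frac{(h_*-h_N)^2}{h_N}=\frac{NV(Z_N)}{s^2I^2m_N}-2+\int_Kh_N\le o(1).$$

By Cauchy–Schwarz, $h_N\to h_*$ in $L^1(K)$. Now (11) gives $\liminf\xi_N(U)\ge\int_Uh_*$ for every open $U$, which is weak convergence. ∎

The next lemma explains the cost of confinement. An accurate predictor has to reproduce the frequencies below $\Omega_N$. If its data lie within a distance of order $R_N$, it must also reproduce a band of higher frequencies, and it picks up the noise in that band.

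**Lemma 4.** For every $b>0$ there is $\gamma(b)>0$, with $\gamma(b)\to\infty$ as $b\to0$, such that the following holds. If $|z_i-x|\le bR_N$ for all points $z_i$ of $Z_N$ and all $x\in K$, then

$$V(Z_N)\ge(1-o(1))\,(1+\gamma(b))^d\,s^2I^2m_N/N .$$

*Proof.* Put $\Psi(t)=\max\{1-|t|^\beta,0\}/(d+2)$, and define $\gamma=\gamma(b)$ by

$$\frac1\pi\int_{-1}^1\frac{\Psi(t)}{(1+2\gamma-t)^2}\,dt=2b.\tag{12}$$

The left side decreases continuously to $0$ as $\gamma\to\infty$. It diverges as $\gamma\downarrow0$, because $\Psi$ vanishes only linearly at $1$. Hence $\gamma(b)$ exists and has the stated limit.

Call $x\in K$ *good* if $\sigma_{Z_N}^2(x)\le m_N(\log N)/N$. The other points contribute $o(N/m_N)$ to $\int_K\sigma_{Z_N}^{-2}$. For good $x$, let $a$ attain the minimum in (3), and write $F=F_a$. Then $\sum_i|a_i|\le\sqrt N|a|\le N^{o(1)}$. Consequently, $|F|$ and $|\nabla F|$ are bounded on $\mathbb R^d$ by a number $M=N^{o(1)}$.

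*i) Smallness inside the band.* Let $|\omega|=t\Omega_N$ with $t\le1$. On the ball of radius $|F(\omega)|/(2M)\le1/2$ around $\omega$, we have $|F|\ge|F(\omega)|/2$ and $S\ge N^{-t^\beta-o(1)}$. The bias is at most $N^{-1+o(1)}$, so

$$|F(\omega)|^{d+2}\le N^{-1+t^\beta+o(1)},$$

uniformly in $\omega$.

*ii) Smallness beyond the band.* For a real unit vector $v$, the function

$$U(\zeta)=\frac{\log|F(\Omega_N\zeta v)|}{\log N}$$

is subharmonic on $\mathbb C$. Since $\Omega_NR_N=\log N$, it satisfies $U(\zeta)\le b|\operatorname{Im}\zeta|+o(1)$. On the real line, i) gives $U\le-\Psi+o(1)$.

A subharmonic function that is bounded above on a half-plane is bounded by the supremum of its upper limits at real boundary points. This is the Phragmén–Lindelöf principle [18]. Apply it in both half-planes to $U-b|\operatorname{Im}\zeta|$ plus the Poisson integral of $\Psi$. We obtain, for non-real $\zeta$,

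$$U(\zeta)\le o(1)+|\operatorname{Im}\zeta|\Big(b-\frac1\pi\int_{-1}^1\frac{\Psi(t)}{|\zeta-t|^2}\,dt\Big).$$

If $|\zeta-1|\le2\gamma$, then $|\zeta-t|\le1+2\gamma-t$, and (12) gives $U(\zeta)\le o(1)-b|\operatorname{Im}\zeta|$. For $t_0\in[1-\gamma,1+\gamma]$, the sub-mean inequality on the circle of radius $\gamma$ around $t_0$ now yields

$$U(t_0)\le o(1)-2b\gamma/\pi .$$

The range $0\le t_0<1-\gamma$ is covered by i). All bounds are uniform in $v$ and in good $x$. Hence $F\to0$ uniformly on the ball of radius $W=(1+\gamma)\Omega_N$.

*iii) Noise.* It follows that

$$\sum_ia_iD_W(z_i-x)=(2\pi)^{-d}\int_{|\omega|\le W}(1-F)\,d\omega=(1+o(1))D_W(0).$$

Since $\sigma_{Z_N}^2(x)\ge s^2|a|^2$, Cauchy–Schwarz gives

$$\sigma_{Z_N}^{-2}(x)\le(1+o(1))\,\frac{\sum_iD_W(z_i-x)^2}{s^2D_W(0)^2}.$$

Integrating over the good points shows that $\int_K\sigma_{Z_N}^{-2}\le(1+o(1))N/(s^2(1+\gamma)^dm_N)$. The claim follows from (5). ∎

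For $\beta>1$ and a fixed box, polynomials take the place of frequencies. Let $T_p$, $p\in\mathbb N_0^d$, be the tensor Chebyshev polynomials, scaled to be orthonormal for $\nu_R$. They are bounded by $2^{d/2}$ on $Q_R$. Define

$$P_n(x,y)=\sum_{p_1+\dots+p_d\le n}T_p(x)T_p(y),\qquad d_n=n^d/d!\,.$$

We need three elementary properties of this kernel.

**Lemma 5.** Let $A$ be a compact subset of the interior of $Q_R$. As $n\to\infty$:

1. $P_n(x,x)\sim d_n$ uniformly on $A$.
2. $\int|x-y|^2P_n(x,y)^2\nu_R(y)\,dy\le cn^{d-1}$ for all $x\in Q_R$.
3. $\int_AP_n(x,y)^2\nu_R(x)\,dx\le(1+o(1))d_n$ uniformly for $y\in Q_R$.

*Proof.* With $x_i=R\cos\vartheta_i$, we have $T_p(x)^2=\prod_{i:p_i\ge1}(1+\cos2p_i\vartheta_i)$. After expansion, the constant terms sum to $\binom{n+d}d$. Sum each other term first over an index that appears in a cosine. This inner sum is bounded on $A$, so these terms total $O(n^{d-1})$. This proves 1).

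The univariate Christoffel–Darboux formula in coordinate $i$ gives

$$(x_i-y_i)P_n(x,y)=\sum_{p_1+\dots+p_d=n}b_{p_i}\big(T_{p'}(x)T_p(y)-T_p(x)T_{p'}(y)\big),$$

where $p'$ is $p$ with $p_i$ increased by one, and $|b_{p_i}|\le R$. There are $O(n^{d-1})$ terms, so orthonormality proves 2).

For 3), take a compact neighborhood of $A$ in the interior of $Q_R$. If $y$ lies in it, the integral is at most $P_n(y,y)\sim d_n$. Otherwise, it is $O(n^{d-1})$ by 2) and symmetry. ∎

**Lemma 6.** Let $\beta>1$, $R\ge R_0$ and $\alpha\in[0,1)$, and put

$$\mathcal V_N=\frac{s^2I_R^2\,((1-\alpha)n_N)^d}{d!\,N}.$$

1. Designs of size $N$ with at most $N^{\alpha+o(1)}$ points outside $Q_R$ satisfy $V(Z_N)\ge(1-o(1))\mathcal V_N$.
2. For every $\eta'>0$ and large $N$, some design of size $N$ with at most $N^\alpha$ points outside $Q_R$ satisfies $V(Z_N)\le(1+\eta')\mathcal V_N$. If $\alpha=0$, it can be taken inside $Q_R$.

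*Proof of 1).* Fix $\theta\in(0,1-\alpha)$ and set $n=\lfloor\theta n_N\rfloor$. We use the inverse of the Kosloff–Tal-Ezer change of variables [19],

$$G(y)_i=R\,\frac{\sin(y_i/R_N)}{\sin(R/R_N)}.$$

Since $R_N\to\infty$, the map $G$ is eventually a bijection of $Q_R$, and it tends to the identity in $C^1(Q_R)$. For $x\in K$, let

$$u(y)=P_n(G(x),G(y))\,\frac{D_1(y-x)}{D_1(0)}.$$

The first factor is a trigonometric polynomial in $y$ with at most $(2n+1)^d$ terms. Its frequencies have norm at most $n/R_N=o(\Omega_N)$. The standard Chebyshev polynomial of degree $q$ is bounded at $t\in\mathbb R$ by $(2\max\{1,|t|\})^q$. Hence this factor, and each of its Fourier coefficients, is bounded by

$$cn^d\big(2/\sin(R/R_N)\big)^n=N^{\theta/2+o(1)}.$$

The second factor is bounded by $1$ and has a bounded spectrum supported in the unit ball. Thus $S\ge N^{-o(1)}$ on the support of $\hat u$, and both $\|u\|_k^2$ and $\sup|u|^2$ are at most $N^{\theta+o(1)}$. Also, $u(x)\sim d_n$ by Lemma 5.

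Inequality (4) now gives

$$(1-o(1))\,d_n^2\,\sigma_{Z_N}^{-2}(x)\le N^{\alpha+\theta+o(1)}+s^{-2}\sum_{z_i\in Q_R}P_n(G(x),G(z_i))^2 .$$

Integrate over $K$ against $\nu_R$ and substitute $x'=G(x)$. The substitution changes the measure by a factor $1+o(1)$, and $G(K)$ stays in a fixed compact subset of the interior of $Q_R$. Since $\alpha+\theta<1$, part 3) of Lemma 5 yields

$$\int_K\sigma_{Z_N}^{-2}\nu_R\,dx\le(1+o(1))\frac N{s^2d_n}.$$

Apply (5) with $\nu=\nu_R$ and let $\theta\uparrow1-\alpha$.

*Proof of 2).* Fix a small $\theta>0$ and set $n=\lceil(1-\alpha+\theta)n_N\rceil$. Let $X$ be the tensor Gauss–Chebyshev grid with $n+2$ nodes per axis. Averaging over $X$ agrees with integration against $\nu_R$ for polynomials of degree at most $2n+3$ in each variable.

Let $h$ be continuous and positive on $Q_R$, with $\int h\nu_R=1$. Take $\lceil(1-\theta)Nh(z)/|X|\rceil$ measurements at each $z\in X$. This uses $(1-\theta+o(1))N$ measurements.

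To predict at $x\in K$, give the average at $z$ the weight $a_z=P_n(x,z)/|X|$. By exactness of the grid and Lemma 5, the masses $P_n(x,z)^2/|X|$ total $(1+o(1))d_n$ and have second moment $O(n^{d-1})$ about $x$. The noise is therefore at most

$$\frac{s^2}{(1-\theta)N}\sum_{z\in X}\frac{P_n(x,z)^2}{|X|\,h(z)}=(1+o(1))\frac{s^2d_n}{(1-\theta)Nh(x)}.\tag{13}$$

The functional $\Delta u=u(x)-\sum_za_zu(z)$ annihilates polynomials of total degree at most $n$. Its norm on the continuous functions on $Q_R$ is at most $1+P_n(x,x)^{1/2}=N^{o(1)}$.

Suppose that $u$ is entire and $|u|\le e^{cn}$ on the complex ball of radius $n/\Omega_N$ about the origin. By Cauchy's estimates on complex lines, its Taylor remainder of degree $n$ is at most $(c\,\Omega_N/n)^n$ on $Q_R$. Since $\log(n/\Omega_N)\sim\log R_N$, this gives

$$|\Delta u|^2\le N^{-(1-\alpha+\theta)+o(1)}.\tag{14}$$

If $\alpha=0$, apply (14) to $u(y)=e^{i\omega\cdot y}$ with $|\omega|\le2\Omega_N$. The higher frequencies contribute at most $N^{-2^\beta+o(1)}$ to the bias. The total bias is thus $o(1/N)$.

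If $\alpha>0$, we remove the bias with distant measurements. Take $Y$ and $\psi$ from Lemma 2 for the compact set $Q_R$, with $\lambda=1$ and $\eta=1/4$. Make $\lfloor N^\alpha/|Y|\rfloor$ additional measurements at each $y\in Y$, and give their average the weight $\Delta u_y$, where $u_y=\psi(y-\cdot)$. Without noise, the error of the combined predictor is

$$\Delta\Big(g_1-\sum_{y\in Y}g_1(y)u_y\Big).$$

By (9) and Minkowski's inequality, its second moment is at most $N^{-1-\gamma+o(1)}$.

Each $u_y$ extends to an entire function with

$$|u_y(\zeta)|\le c\exp\big(2\Omega_N|\operatorname{Im}\zeta|+\tau^2|\operatorname{Im}\zeta|^2/2\big).$$

Since $n\le\log N$ for large $N$, this is at most $e^{cn}$ for $|\zeta|\le n/\Omega_N$, so (14) applies. The additional noise is therefore at most $N^{-\alpha}N^{-(1-\alpha+\theta)+o(1)}=o(1/N)$.

In both cases, the right side of (13) bounds $\sigma_{Z_N}^2(x)$ up to $o(1/N)$. Place the unused measurements in $K$. As in (6), the infimum of $\int\rho/h$ over the present class of $h$ is $I_R^2$. Choosing $h$ nearly optimal and $\theta$ small completes the proof. ∎

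We can now state the main result.

**Theorem 1.** Let Assumptions 1–3 hold, and let $\varepsilon\to0$ along any sequence.

1. *(Size and distribution.)* The smallest data set has size
$$N^*\sim\frac{v_d\,s^2I^2}{(2\pi\ell)^d}\;\frac{(\log\varepsilon^{-1})^{d/\beta}}{\varepsilon}.$$
The empirical distributions of any feasible designs of size $(1+o(1))N^*$ converge weakly to the distribution with density $\sqrt\rho/I$.

2. *(Search radius.)* For any $R=R(\varepsilon)\ge R_0$,
$$\frac{N^*_R}{N^*}\to1\iff\frac R{(\log\varepsilon^{-1})^{1-1/\beta}}\to\infty,$$
$$\limsup\frac{N^*_R}{N^*}<\infty\iff\liminf\frac R{(\log\varepsilon^{-1})^{1-1/\beta}}>0 .$$

3. *(Limited distant data.)* For $\beta>1$, fixed $R\ge R_0$ and fixed $\alpha\in[0,1)$,
$$N^*_{R,\alpha}\sim(1-\alpha)^d\;\frac{s^2I_R^2}{d!\,\varepsilon}\left(\frac\beta{2(\beta-1)}\,\frac{\log\varepsilon^{-1}}{\log\log\varepsilon^{-1}}\right)^{d}.$$

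*Proof.* We first convert bounds on $V$ into bounds on size. Let $A(N)$ be a constant multiple of $m_N$ or of $n_N^d$. If $\log N\sim\log\varepsilon^{-1}$, then $A(N)\sim A(1/\varepsilon)$ and $R_N\sim R_{1/\varepsilon}$.

Suppose that designs with $V\le(1+o(1))A(N)/N$ are available. By Lemma 1, they are eventually feasible for $N=\lceil(1+\eta')A(1/\varepsilon)/\varepsilon\rceil$, for any fixed $\eta'>0$.

Conversely, Lemma 1 shows that feasible designs satisfy $V\le c\varepsilon$. Hence they satisfy $V\le(1+o(1))\varepsilon$ and $N+1\ge1/(c\varepsilon)$. For the lower bounds we may assume $N\le\varepsilon^{-1}(\log\varepsilon^{-1})^{d+d/\beta+1}$, since larger sizes exceed all claimed orders by a diverging factor. Then $\log N\sim\log\varepsilon^{-1}$. A bound $V\ge(1-o(1))A(N)/N$ thus implies $N\ge(1-o(1))A(1/\varepsilon)/\varepsilon$.

1\) The upper bound follows from (10) and (6), with $\lambda=1$ and $\eta\downarrow0$. The lower bound follows from Lemma 3. Feasible designs of size $(1+o(1))N^*$ attain asymptotic equality in Lemma 3, which gives their limit.

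2\) The distance from $K$ to the complement of $Q_R$ is at least $R/c$ for $R\ge R_0$. Hence Algorithm 1 stays in $Q_R$ whenever $3R_N/(\eta\lambda)\le R/c$. If $R/R_{1/\varepsilon}\to\infty$, this eventually holds for $\lambda=1$ and every fixed $\eta$. If $\liminf R/R_{1/\varepsilon}>0$, it holds for $\eta=1/4$ and a large fixed $\lambda$. With (10), this proves both implications from right to left.

If $R\le bR_{1/\varepsilon}$ along a subsequence, then Lemma 4 applies with $3\sqrt d\,b$ in place of $b$. Along this subsequence,

$$\liminf N^*_R/N^*\ge\big(1+\gamma(3\sqrt d\,b)\big)^d>1 .$$

The bound diverges as $b\to0$. This proves both converses.

3\) Since $\varepsilon^{-\alpha}=N^{\alpha+o(1)}$, the lower bound follows from part 1) of Lemma 6. For $\alpha=0$, the upper bound follows from part 2). For $\alpha>0$, apply part 2) with $\alpha'<\alpha$, so that eventually $N^{\alpha'}<\varepsilon^{-\alpha}$, and let $\alpha'\uparrow\alpha$. ∎

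For fixed $R$, the ratio $N^*_R/N^*$ thus tends to $1$ if $\beta<1$. It stays bounded and bounded away from $1$ if $\beta=1$, and it diverges if $\beta>1$. This answers the question of the introduction.

**Corollary 1.** If the kernel is analytic, then for every compact set and all sufficiently small $\varepsilon$, no minimizer of (2) is contained in that set. If $\beta>1$ and $R\ge R_0$ is fixed, every minimizer has $\varepsilon^{-1+o(1)}$ points outside $Q_R$, and these form a vanishing fraction of its points.

*Proof.* The first claim follows from part 2) of Theorem 1 with fixed $R$. If minimizers had fewer than $\varepsilon^{-\alpha}$ points outside $Q_R$ along a sequence, for some $\alpha<1$, then $N^*_{R,\alpha}=N^*$ along it. This contradicts parts 1) and 3). Finally, $N^*=\varepsilon^{-1+o(1)}$, and the fraction vanishes by the weak convergence in part 1). ∎

The theorem also quantifies the benefit of a joint exploration phase, which is the motivation of [1]. Let $N^*_{\rm sep}$ be the smallest total size that meets the same joint chance constraint when each controller is trained only on its own data set.

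**Corollary 2.** As $\varepsilon\to0$,

$$\frac{N^*_{\rm sep}}{N^*}\to\left(\frac{\int\sum_j\sqrt{\rho_j}\,dx}{\int\sqrt{\sum_j\rho_j}\,dx}\right)^2\in[1,L].$$

The limit does not depend on the kernel. It equals $1$ exactly when $\rho_i\rho_j=0$ almost everywhere for $i\ne j$, and $L$ exactly when all $\rho_j$ agree almost everywhere.

*Proof.* The proof of Lemma 1 does not use the correlations between the errors $e_a$. It therefore applies to separate designs $Z_j$ of sizes $N_j$, with $V$ replaced by $\sum_j\int\rho_j\sigma_{Z_j}^2$.

Put $J_j=\int\sqrt{\rho_j}$. Feasibility forces $N_j+1\ge1/(c\varepsilon)$, so Lemma 3, applied to each task, gives

$$s^2m_{1/\varepsilon}\sum_jJ_j^2/N_j\le(1+o(1))\varepsilon .$$

By Cauchy–Schwarz, $\sum_jN_j\ge(1-o(1))s^2m_{1/\varepsilon}(\sum_jJ_j)^2/\varepsilon$. Lemma 2 with $N_j$ proportional to $J_j$ attains this bound. The range and the equality cases follow from the pointwise inequalities $\sqrt\rho\le\sum_j\sqrt{\rho_j}\le\sqrt{L\rho}$. ∎

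## V. Illustration

We evaluate the constants in closed form for a planar system with kernel $\exp(-|x-y|^2/(2l^2))$. Here $\beta=2$, $\ell=l/\sqrt2$ and $m_N=(\log N)/(2\pi l^2)$.

Let every $B^j_t$ be the disc of radius $s\sqrt{2a}$, and let each initial state have the corresponding truncated Gaussian law about a point $r^j_0$. Since $|w|^2/(2s^2)$ is a standard exponential variable,

$$C_\infty=(1-e^{-a})^{LH},\qquad \kappa^j_t=\frac a{s^2(e^a-1)},\qquad\Big(\int\sqrt{\pi^j_t}\,dx\Big)^2=8\pi s^2\tanh\frac a4 .$$

Suppose that the discs around the points $r^j_t$, $0\le t<H$, are pairwise equal or disjoint, and that the $i$-th distinct disc occurs $M_i$ times over all tasks. Theorem 1 gives

$$N^*\sim\frac{4C_\infty s^2}{l^2}\,\frac{a\tanh(a/4)}{e^a-1}\,\Big(\sum_i\sqrt{M_i}\Big)^2\,\frac{\log\varepsilon^{-1}}\varepsilon .$$

The limiting share of the data in the $i$-th disc is proportional to $\sqrt{M_i}$. Nevertheless, confining the search to a box containing the discs costs the factor

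$$\frac{N^*_R}{N^*}\sim\pi l^2\,\frac{I_R^2}{I^2}\,\frac{\log\varepsilon^{-1}}{(\log\log\varepsilon^{-1})^2}.$$

Allowing $\varepsilon^{-1/2}$ measurements outside the box, roughly the square root of the total, asymptotically divides the required size by four.

The ratio diverges slowly, and so does the critical radius $R_{1/\varepsilon}=l\sqrt{(\log\varepsilon^{-1})/2}$. These formulas make no claim about the small data sets computed in [1]. They show that a search region which preserves optimality has to depend on the required probability as well as on the tasks.

## VI. Conclusion and Future Work

We determined the asymptotic size and distribution of the smallest training set for multi-task GP tracking control. Almost all of its points lie in the task region. For analytic kernels, the remaining points must leave every fixed compact set as the margin shrinks. For the squared exponential kernel, forbidding this multiplies the size by an unbounded factor.

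Lemmas 2–6 hold for any bounded, compactly supported, non-zero weight $\rho\ge0$, so they also apply to GP regression without control. Lemma 1 relies on full actuation, one-step tracking and symmetric constraints. For other controllers, correlations between model errors at different states can enter at second order, and the corresponding reduction remains open. So does the exact limit of $N^*_R/N^*$ when $R$ is a fixed multiple of the critical radius.
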